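# Which Cost Functions and Hessians Occur in Image Registration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for image registration maximize the correlation of two images over a Lie group. We ask which functions and which Hessians can arise in this way. On the Euclidean group, a smooth function is a limit of such correlations if and only if its Hessian satisfies the first Bianchi identity everywhere. The Hessians at an exact match fill the interior of a convex cone and never leave its closure. This cone is dual to nonnegative sectional curvature for rigid motions, and is isomorphic to a cone of separable matrices for volume-preserving maps in dimension at least three. The nondegenerate Hessians are exactly its interior points for spline images in every dimension, for arbitrary images up to dimension 6, and for Gaussian mixtures up to dimension 15. An octonionic example shows that 15 is sharp. Already for volume-preserving registration in three dimensions, the set of Hessians has no semidefinite description.

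## 1. Introduction

Two gray-scale images $f,g:\mathbb R^n\to\mathbb R$, $n\ge2$, are registered by minimizing $\int (f(Mx)-g(x))^2dx$ over a group $G$ of maps $Mx=Ax+t$. Here $G$ is the Euclidean group $SE(n)$, where $A\in SO(n)$, or the special affine group $SA(n)$, where $\det A=1$. Both preserve volume, so it is equivalent to maximize the cost function

$$\Phi_{f,g}(M)=\int_{\mathbb R^n}f(Mx)\,g(x)\,dx. \tag{1.1}$$

By an *image* we mean a real $C^1$ function which, together with its gradient, decays faster than every power of $|x|$.

Schröter, Helmke and Sauer [21] construct Newton algorithms for (1.1) on both groups. Their convergence theorem requires a nondegenerate Hessian. In the proof of their Theorem 7.4, they assert that the 2-jet of (1.1) at a point can be prescribed freely by varying $f$. This suggests the inverse question: *which Hessians, and which cost functions, do images actually produce?* We shall see that the assertion fails for every $n\ge3$, even if both images vary.

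Earlier work mostly concerns the forward problem. The Hessian at an exact match is, up to a factor, the Fisher information matrix in accuracy bounds such as [23]. Its relation to the symmetry of the data is discussed in [7]. For a fixed template on $SE(2)$, spaces of correlations are described by reproducing kernels, see e.g. [1].

The closest inverse result we know comes from mechanics. A positive definite $6\times6$ stiffness matrix can be built from simple springs exactly when its off-diagonal block has trace zero (Lončarić [15], Huang and Schimmels [12]). Ma and Ellis [16] use such spring models for surface registration. Springs can be placed independently, whereas our data must be the gradient field of a single function. The differential equations we meet are of the type used by John [13], Richter and Gonzalez [10] to describe ranges of Radon transforms.

We prove that the Bianchi identity is the only constraint on rigid cost functions, up to approximation (Theorem 3.6). For both groups we determine the Hessians at critical points, and the Hessians at exact matches up to the boundary of a cone (Theorem 3.3). We then ask whether an image without continuous symmetry can reach that boundary. It cannot if $n\le6$ (Theorem 3.5), if it is a spline (Theorem 4.1), or if it is a Gaussian mixture and $n\le15$ (Theorem 4.2). It can for every $n\ge16$ (Proposition 5.2). Results of Bettiol, Kummer and Mendes [2] and Fawzi [8], which build on work of Scheiderer, then decide when the answer has a semidefinite description. For arbitrary images, we leave the boundary question open when $7\le n\le15$.

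## 2. Cones of Quadratic Forms

We regard an element $X=(\Omega,v)$ of the Lie algebra $\mathfrak g$ as the vector field $\Omega x+v$, and write $Xf=\langle\nabla f,\Omega x+v\rangle$. For $x,\xi\in\mathbb R^n$, define a quadratic form on $\mathfrak g$ by

$$E_{x,\xi}(X)=\langle \xi,\Omega x+v\rangle^2 .$$

Let $\mathcal B$ be the linear span of these forms and $\mathcal C$ the closed convex cone they generate. Let $\mathcal C^\circ$ be the interior of $\mathcal C$ in $\mathcal B$. The adjoint action of $G$ permutes the $E_{x,\xi}$, so it preserves all three sets.

A linear functional $\ell$ on $\mathcal B$ is determined by the symmetric matrix $K(x)$ with

$$\xi^\top K(x)\xi=\ell(E_{x,\xi}). \tag{2.1}$$

The entries of $K$ are polynomials of degree at most two. We call $K$ a *positive field* if every $K(x)$ is positive semidefinite, that is, if $\ell$ lies in the dual cone $\mathcal C^*$.

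A point of $\mathcal C$ lies outside $\mathcal C^\circ$ exactly when a nonzero $\ell\in\mathcal C^*$ vanishes on it. Taking $\ell(Q)=Q(X)$ shows that all elements of $\mathcal C^\circ$ are positive definite.

### 2.1. The Cone of the Volume-Preserving Transformations

Let $\mathrm{Sep}$ be the convex cone of *real separable* forms on $\mathbb R^{n\times(n+1)}$, generated by the forms $Y\mapsto(\xi^\top Yy)^2$. It has a compact base. Its span $\mathcal T$ consists of the forms $\sum T_{ia,jb}Y_{ia}Y_{jb}$ whose coefficients are symmetric in $i,j$ and in $a,b$. We identify $sa(n)$ with the hyperplane of matrices $Y=(\Omega\ v)$ with $\operatorname{tr}\Omega=0$.

**Lemma 2.1.** *For $G=SA(n)$, restriction to $sa(n)$ maps $\mathcal T$ onto $\mathcal B$ and $\mathrm{Sep}$ onto $\mathcal C$. For $n\ge3$ it is injective on $\mathcal T$.*

*Proof.* The generator with $y=(x,1)$ restricts to $E_{x,\xi}$, and these generators give a dense subcone. No nonzero element of $\mathrm{Sep}$ restricts to zero, since a rank-one matrix $\xi y^\top$ is not a multiple of $(I\ 0)$. Hence the image of $\mathrm{Sep}$ is closed, which proves the first claim.

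A form vanishing on $sa(n)$ is divisible by $\operatorname{tr}\Omega$, so its coefficients are $T_{ia,jb}=\delta_{ia}Z_{jb}+Z_{ia}\delta_{jb}$ for some matrix $Z$. Given $j,b$, choose $i\le n$ different from both. The symmetry $T_{ii,jb}=T_{ji,ib}$ reads $Z_{jb}+Z_{ii}\delta_{jb}=0$. Thus $Z_{jb}=0$ for $j\ne b$, and $Z_{jj}=-Z_{ii}$ for $i\ne j$. For $n\ge3$ this forces $Z=0$. $\square$

For example, $\dim\mathcal B=60$ for $SA(3)$, while the quadratic forms on $sa(3)$ have dimension 66.

### 2.2. The Cone of the Euclidean Group

As a vector space, we identify $se(n)$ with $so(n+1)$ by

$$\hat X=\begin{pmatrix}\Omega&v\\-v^\top&0\end{pmatrix}.$$

Let $X_{ij}$ correspond to $e_ie_j^\top-e_je_i^\top$. We use the same letter for a quadratic form and its bilinear form.

**Lemma 2.2.** *For $G=SE(n)$, the space $\mathcal B$ consists of the algebraic curvature tensors on $\mathbb R^{n+1}$. These are the forms satisfying the Bianchi identity*

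$$Q(X_{ij},X_{kl})+Q(X_{jk},X_{il})+Q(X_{ki},X_{jl})=0 \tag{2.2}$$

*for distinct $i,j,k,l\le n+1$. The cone $\mathcal C^*$ is the cone of curvature tensors with nonnegative sectional curvature.*

*Proof.* We have $E_{x,\xi}(X)=(a^\top\hat Xb)^2$ with $a=(\xi,0)$ and $b=(x,1)$. Every 2-plane not contained in $\mathbb R^n\times\{0\}$ has a basis of this kind. So the bivectors $a\wedge b$ are dense among all decomposable bivectors.

The quadratic equations of decomposable bivectors are spanned by the Plücker relations, see [2, §2.2]. These give (2.2). Finally, $\ell\in\mathcal C^*$ means that the corresponding quadratic form in $a\wedge b$ is nonnegative on decomposable bivectors. $\square$

## 3. Hessians and Cost Functions

As in [21], Hessians are taken in the local parameterization $X\mapsto M\exp X$:

$$\operatorname{Hess}_MF(X)=\frac{d^2}{d\tau^2}\Big|_{\tau=0}F(M\exp\tau X).$$

### 3.1. Calculation and Realization of the Hessian

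Put

$$H(f,g)(X)=\int_{\mathbb R^n}(Xf)(Xg)\,dx,\qquad H(f)=H(f,f).$$

**Lemma 3.1.** *Let $f,g$ be images.*

*(a) The function $\Phi_{f,g}$ is $C^2$, and $\operatorname{Hess}_M\Phi_{f,g}=-H(f\circ M,g)\in\mathcal B$.*

*(b) We have $H(f)\in\mathcal C$. Moreover, $H(f)\notin\mathcal C^\circ$ if and only if $K\nabla f\equiv0$ for some nonzero positive field $K$.*

*Proof.* The field $X$ is divergence-free. So the derivative of $\Phi_{f,g}$ along the left-invariant field defined by $X$ is

$$\int X(f\circ M)\,g\,dx=-\int(f\circ M)\,Xg\,dx.$$

The right side is $C^1$ in $M$, and a second differentiation gives the formula in (a).

Since $H(f)=\int E_{x,\nabla f(x)}\,dx$, we have $H(f)\in\mathcal C$. Polarization gives $H(f,g)\in\mathcal B$. For $\ell\in\mathcal C^*$, equation (2.1) yields $\ell(H(f))=\int\nabla f^\top K\nabla f\,dx$. This vanishes exactly when $K\nabla f\equiv0$. $\square$

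At an exact match $g=f\circ M$, the Hessian is therefore $-H(g)$. We call $H(g)$ the *match Hessian* of $g$. It is degenerate exactly when $g$ is invariant under a one-parameter subgroup of $G$.

The next proof uses thin test functions, as in the classical derivation of the Legendre–Hadamard condition.

**Lemma 3.2.** *Let $Q\in\mathcal C^\circ$. There are nonnegative $u_1,\dots,u_m\in C_c^\infty(\mathbb R^n)$ with disjoint supports such that the $H(u_i)$ span $\mathcal B$ and have sum $Q$.*

*If $\tilde u_i$ are images and all norms $\|(1+|x|)\nabla(\tilde u_i-u_i)\|_{L^2}$ are small enough, then $H(\sum c_i\tilde u_i)=Q$ for suitable $c_i>0$.*

*Proof.* Choose finitely many forms $E_{x,\xi}$ spanning $\mathcal B$, and subtract a small multiple of their sum from $Q$. The result still lies in $\mathcal C^\circ$. A convex set and its closure have the same interior, so we obtain

$$Q=\sum_{i=1}^m\lambda_iE_{x_i,\xi_i},\qquad \lambda_i>0,\quad|\xi_i|=1,$$

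where the forms on the right span $\mathcal B$. Such a representation, with slightly changed $\lambda_i$, survives small perturbations of these forms within $\mathcal B$. In particular, we may assume that the $x_i$ are distinct.

Fix nonzero bump functions $\phi,\psi\ge0$. For $y\perp\xi_i$ set

$$u_{i,\varepsilon}(x_i+s\xi_i+y)=a_\varepsilon\,\phi(s/\varepsilon^2)\,\psi(y/\varepsilon),$$

with $a_\varepsilon>0$ chosen so that $\int(\partial_su_{i,\varepsilon})^2=1$. Then $\int|\nabla_yu_{i,\varepsilon}|^2=O(\varepsilon^2)$, and the support shrinks to $x_i$. Hence $H(u_{i,\varepsilon})\to E_{x_i,\xi_i}$. For small $\varepsilon$, positive multiples of the $u_{i,\varepsilon}$ have the required properties.

Finally, $c\mapsto H(\sum c_i\tilde u_i)$ is a quadratic map into $\mathcal B$ whose coefficients depend continuously on the $\tilde u_i$. For $\tilde u_i=u_i$ it equals $\sum c_i^2H(u_i)$, which is a submersion at $c=(1,\dots,1)$ with value $Q$. The implicit function theorem gives the last claim. $\square$

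**Theorem 3.3.** *Let $G=SE(n)$ or $SA(n)$.*

*(a) The Hessians of the functions $\Phi_{f,g}$ at their critical points are exactly the elements of $\mathcal B$.*

*(b) Every match Hessian lies in $\mathcal C$. Every element of $\mathcal C^\circ$ is the match Hessian of a nonnegative image in $C_c^\infty(\mathbb R^n)$.*

*Proof.* The necessary conditions are in Lemma 3.1. With the $u_i$ of Lemma 3.2, the image $f=\sum u_i$ proves (b).

For (a), write a given element of $\mathcal B$ as $-\sum a_iH(u_i)$ and put $g=\sum a_iu_i$. At the identity, $\Phi_{f,g}$ has derivative $\sum a_i\int u_i\,Xu_i\,dx=0$ and the given Hessian. $\square$

### 3.2. Hessians on the Boundary

Call a matrix function $K$ *spherical* if its entries are homogeneous quadratic polynomials, every $K(x)$ is positive semidefinite, and $K(x)x\equiv0$. Then $\kappa(x,\xi)=\xi^\top K(x)\xi$ satisfies

$$\kappa(ax+b\xi,\,cx+d\xi)=\kappa(x,\xi)\qquad\text{if }ad-bc=1. \tag{3.1}$$

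Indeed, (3.1) is immediate for $b=0$. A vector in a finite-dimensional representation of $SL(2,\mathbb R)$ that is fixed by the triangular subgroup is fixed by the whole group.

The following lemma reduces both groups to the same problem on a sphere.

**Lemma 3.4.** *Let $f\ne0$ be an image with $H(f)\notin\mathcal C^\circ$. After an affine change of variables, $K\nabla f\equiv0$ for a nonzero spherical $K$. If $G=SE(n)$, a translation suffices.*

*Proof.* Translate so that the probability density $\rho=f^2/\int f^2$ has mean zero. Let $\Sigma$ be its covariance matrix, and let $\gamma$ be the centered Gaussian density with the same covariance. Take $K$ from Lemma 3.1 and put $w(x)=K(x)\Sigma^{-1}x$.

The polynomial $\operatorname{div}w$ has degree at most two, so it has the same integral against $\gamma$ and $\rho$. Two integrations by parts give

$$\int\langle w,\Sigma^{-1}x\rangle\,\gamma\,dx=\int(\operatorname{div}w)\,\gamma\,dx=\int(\operatorname{div}w)\,\rho\,dx=-\int\langle\Sigma^{-1}x,K\nabla\rho\rangle\,dx=0 .$$

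The first integrand is nonnegative, so it vanishes. Since $K$ is semidefinite, $w\equiv0$. The linear part of $w$ gives $K(0)=0$, and semidefiniteness then removes the linear part of $K$. Thus $K$ is homogeneous of degree two.

For $SA(n)$, substitute $x=\Sigma^{1/2}z$ and use the field $\Sigma^{-1/2}K(\Sigma^{1/2}z)\Sigma^{-1/2}$.

For $SE(n)$, we have $E_{x,x}=E_{0,x}$ because $\Omega$ is skew. Hence $x^\top K(x)x=x^\top K(0)x=0$, and $K$ is already spherical. $\square$

In both cases the change of variables preserves $\mathfrak g$. So $H(f)$ is degenerate as soon as, in the new variables,

$$\langle\Omega x,\nabla f(x)\rangle\equiv0\quad\text{for some skew }\Omega\ne0. \tag{3.2}$$

**Theorem 3.5.** *Let $G=SE(n)$ or $SA(n)$ with $n\le6$. Then the set of nondegenerate match Hessians is exactly $\mathcal C^\circ$.*

*Proof.* By Theorem 3.3 and Lemma 3.4, it remains to deduce (3.2) from $K\nabla f\equiv0$, where $K\neq0$ is spherical.

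For $n\le4$, every spherical field has the form $K(x)=\sum_p\Omega_pxx^\top\Omega_p^\top$ with skew $\Omega_p$ [14, Lemma 3.4 and Theorem 3.5]. Then $\sum_p\langle\Omega_px,\nabla f\rangle^2=0$, and any nonzero $\Omega_p$ will do.

For $n=5,6$, such a representation need not exist. In these dimensions (3.2) is Lemma 7.3 of the appendix. $\square$

### 3.3. Extension to the Whole Cost Function

For rigid motions, Lemma 3.1(a) imposes $\binom{n+1}{4}$ linear differential equations on every cost function. We now show that they are the only constraints.

**Theorem 3.6.** *For $F\in C^\infty(SE(n))$ the following are equivalent.*

*(a) $F$ is a limit of functions $\Phi_{f,g}$ with $f,g\in C_c^\infty(\mathbb R^n)$, locally uniformly with all derivatives.*

*(b) $\operatorname{Hess}_MF$ satisfies the Bianchi identity (2.2) for every $M$.*

*Proof.* Let $\mathcal R$ and $\mathcal N$ be the closed sets defined by (a) and (b). Lemmas 2.2 and 3.1 give $\mathcal R\subset\mathcal N$.

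*Step 1: $\mathcal R$ is a vector space.* Consider the wave operator $W_s=\sqrt2\cos(s\sqrt{-\Delta})$. It preserves $C_c^\infty$, commutes with rigid motions, and is self-adjoint on $L^2$ with norm at most $\sqrt2$. Therefore

$$\Phi_{f_1+W_sf_2,\;g_1+W_sg_2}=\Phi_{f_1,g_1}+\Phi_{f_1,W_sg_2}+\Phi_{f_2,W_sg_1}+\Phi_{f_2,W_s^2g_2}.$$

By the Riemann–Lebesgue lemma, $W_s\to0$ and $W_s^2\to I$ weakly as $s\to\infty$. When $M$ ranges over a compact set, each $M$-derivative of $f_i\circ M$ ranges over a compact subset of $L^2$. So the right side converges to $\Phi_{f_1,g_1}+\Phi_{f_2,g_2}$ in the required sense. Closure under scalar multiples is clear. From now on we complexify $\mathcal R$ and $\mathcal N$.

For every polynomial $w$ and every $\phi\in C^\infty(\mathbb R^n)$, the space $\mathcal R$ contains

$$(A,t)\mapsto w(A^\top\partial)\phi(t). \tag{3.3}$$

To see this, let $f$ be $\phi$ cut off far away, and let $g=w(-\partial)\eta_\varepsilon$ for a mollifier $\eta_\varepsilon$.

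*Step 2: the equations.* Put $L_\Omega F(A,t)=\frac d{d\tau}|_{\tau=0}F(e^{\tau\Omega}A,t)$, and write $L_{ij}$ when $\Omega=e_ie_j^\top-e_je_i^\top$. The second derivative of $F$ along $(I,t)\exp(\tau X)(A,0)$ is

$$(L_\Omega^2+2\partial_vL_\Omega+\partial_v^2+\partial_{\Omega v})F,$$

where $\partial$ acts on $t$. This form differs from $\operatorname{Hess}_{(A,t)}F$ by an adjoint action, which preserves $\mathcal B$. Thus (b) is equivalent to

$$(\partial_kL_{ij}+\partial_iL_{jk}+\partial_jL_{ki})F=0, \tag{3.4}$$

$$(L_{ij}L_{kl}+L_{jk}L_{il}+L_{ki}L_{jl})F=0 \tag{3.5}$$

for distinct indices at most $n$.

*Step 3: reduction to harmonic polynomials.* The group $SO(n)$ acts on $\mathcal N$ by right translation in $A$. By the Peter–Weyl theorem, the finite-dimensional irreducible subspaces span a dense subspace. It suffices to show that each of them lies in $\mathcal R$. Such a subspace consists of functions

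$$F_w(A,t)=u_{\pi(A)w}(t),\qquad w\in V,$$

where $(\pi,V)$ is irreducible and $w\mapsto u_w=F_w(I,\cdot)$ is a nonzero linear map.

Write $\pi_{ij}=d\pi(e_ie_j^\top-e_je_i^\top)$ and $\beta_{ijkl}=\pi_{ij}\pi_{kl}+\pi_{jk}\pi_{il}+\pi_{ki}\pi_{jl}$. By (3.5), $u$ vanishes on the sum of the ranges of the $\beta_{ijkl}$. These operators transform like $\Lambda^4\mathbb R^n$, so that sum is an invariant subspace. It is proper because $u\ne0$. Hence all $\beta_{ijkl}$ vanish.

Suppose $n\ge4$, and let $(\lambda_1,\lambda_2,\dots)$ be the highest weight of $\pi$. The operator $\beta_{1234}$ is the difference of the Casimir operators of the two simple factors of $so(4)$. On the highest weight vector it acts by $\pm(\lambda_1+1)\lambda_2$. Thus $\lambda_2=0$, and $V$ is the space $\mathcal H_d$ of homogeneous harmonic polynomials of degree $d=\lambda_1$.

For $n=3$, every irreducible representation is some $\mathcal H_d$. For $n=2$, the space $V$ is spanned by one polynomial $(\xi_1\pm i\xi_2)^d$. In all cases $(\pi(A)w)(\xi)=w(A^\top\xi)$.

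*Step 4: a potential.* We use the Ehrenpreis–Malgrange theorem [11, §7.6]. For polynomials $h_a$ and smooth functions $u_a$ on $\mathbb R^n$, it states that the system $h_a(\partial)\phi=u_a$ has a smooth solution if and only if

$$\sum p_a(\partial)u_a=0\quad\text{for every polynomial relation}\quad\sum p_ah_a=0.$$

Apply this to a basis of $V$. If $\dim V=1$, there are no relations. Otherwise, Lemma 7.1 shows that the relations are generated by

$$\xi_k\otimes\pi_{ij}w+\xi_i\otimes\pi_{jk}w+\xi_j\otimes\pi_{ki}w,\qquad w\in\mathcal H_d. \tag{3.6}$$

The corresponding conditions on $u$ are precisely (3.4) at $A=I$. So there is one $\phi$ with $u_w=w(\partial)\phi$ for all $w\in V$. Then $F_w$ has the form (3.3) and lies in $\mathcal R$. $\square$

Some special cases are worth stating. For $n=2$ there is no equation, so every smooth function on $SE(2)$ is a limit of cost functions. In particular, any finite set of nondegenerate critical points of a smooth function is reproduced, up to an arbitrarily small displacement, by a pair of images. For $n=3$ there is the single equation (3.4). For $n\ge4$, equation (3.5) restricts even the dependence on the rotation alone.

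## 4. Hessians on Spline and Gaussian Function Spaces

The appendix of [21] does not cover identical images, spline images, or images smoothed by a Gaussian kernel. We now determine the nondegenerate match Hessians for splines and for Gaussian mixtures.

### 4.1. Spline Images

Fix $k\ge2$, and let $B^k$ be the tensor-product B-spline of degree $k$ in each variable. A *spline image* is a finite sum $\sum_{r\in\mathbb Z^n}c_rB^k(x/h-r)$, with any mesh size $h>0$.

**Theorem 4.1.** *For both groups and every $n\ge2$, the match Hessians of nonzero spline images are exactly the elements of $\mathcal C^\circ$.*

*Proof.* For $u\in C_c^\infty$, the splines $\sum u(hr)B^k(x/h-r)$ converge to $u$ in $C^1$ as $h\to0$, with uniformly bounded supports. By Lemma 3.2, every element of $\mathcal C^\circ$ is attained.

Conversely, let $f\ne0$ be a spline image and $K$ a positive field with $K\nabla f\equiv0$. Fix $i$, and let $a<b$ be the extreme values of $x_i$ on the support of $f$. On some grid cube with a face in $\{x_i=b\}$, the image is a nonzero polynomial

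$$p=(x_i-b)^mq,$$

where $m\ge1$ and $q$ is not divisible by $x_i-b$.

Divide the polynomial identity $K\nabla p=0$ by $(x_i-b)^{m-1}$ and set $x_i=b$. This gives $Ke_i=0$ on that hyperplane. The same holds on $\{x_i=a\}$. On every line parallel to $e_i$, the nonnegative polynomial $K_{ii}$ has degree at most two and two distinct zeros. So $K_{ii}\equiv0$ for all $i$, and $K=0$. Lemma 3.1 gives $H(f)\in\mathcal C^\circ$. $\square$

### 4.2. Extension to Gaussian Mixtures

A *Gaussian mixture* is a finite sum $f=\sum c_ae^{-q_a}$ with $c_a\ne0$ and distinct quadratics

$$q_a(x)=(x-m_a)^\top S_a(x-m_a),\qquad S_a\text{ positive definite}.$$

The functions $e^{-q_a}$ are linearly independent over the polynomials, as one sees by comparing their growth along a generic line.

The proof below follows Mendes and Radeschi [17] in studying invariant quadratics through Jordan algebras. We use the following classification, see [17, §3]. Let $J$ be a space of real symmetric matrices that contains $I$ and is closed under squaring. Then $\mathbb R^n=\bigoplus V_i$ orthogonally and $J=\bigoplus J_i$, where each $J_i$ is one of the following:

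- the Hermitian $r\times r$ matrices over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, acting on a sum $V_i$ of copies of $\mathbb F^r$;
- the span of $I$ and a Clifford system on $V_i$, that is, symmetric matrices $P_0,\dots,P_m$ with $P_jP_l+P_lP_j=2\delta_{jl}I$, where $m\ge2$.

Irreducible Clifford systems have complex or quaternionic type for $m=2,3,4$. For $m\ge5$ their dimension is at least 16.

**Theorem 4.2.** *For both groups, the nondegenerate match Hessians of Gaussian mixtures form the set $\mathcal C^\circ$ if and only if $n\le15$.*

*Proof.* Convolve the $u_i$ of Lemma 3.2 with a narrow Gaussian and replace the integrals by Riemann sums. That lemma then shows that all of $\mathcal C^\circ$ is attained. For $n\ge16$, Proposition 5.2 supplies a nondegenerate match Hessian outside $\mathcal C^\circ$.

Now let $n\le15$, and let $f\ne0$ be a mixture with $H(f)\notin\mathcal C^\circ$. Mixtures are preserved by affine changes of variables. By Lemma 3.4 we may therefore assume $K\nabla f\equiv0$ with $K\ne0$ spherical. Linear independence gives $K\nabla q_a\equiv0$ for every $a$. Separating degrees, we get

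$$K(x)S_ax\equiv0,\qquad K(x)b_a\equiv0,\qquad\text{where }b_a=S_am_a.$$

Let $J$ be the space of symmetric $S$ with $K(x)Sx\equiv0$, or equivalently $\kappa(x,Sx)\equiv0$. It contains $I$, $S_a$ and $b_ab_a^\top$. For $S\in J$, equation (3.1) gives $\kappa(x+tSx,Sx)\equiv0$. Hence $S(I+tS)^{-1}\in J$ for small $t$, and differentiation yields $S^2\in J$. So the classification applies.

If every $J_i$ consisted of all symmetric operators on $V_i$, then $Jx=\mathbb R^n$ for generic $x$. This would force $K=0$. Since $n\le15$, some $V_i$ therefore has a summand of complex or quaternionic type, or two equivalent real summands. In each case the commutant of $J$ contains a matrix with a nonreal eigenvalue, hence a nonsymmetric matrix. The commutant is closed under transposition, so it contains a skew $\Omega\ne0$.

Since $\Omega$ commutes with $S_a$, we have $\langle\Omega x,S_ax\rangle=0$. Since it commutes with $b_ab_a^\top$, we have $\Omega b_a=0$. Thus (3.2) holds and $H(f)$ is degenerate. $\square$

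## 5. Examples

We first make the answer explicit in the dimensions used in imaging. A set has a *semidefinite description* if it is a linear image of the solution set of a linear matrix inequality. This property is preserved by closure, relative interior, affine sections and duality, see [2, §2.4].

**Corollary 5.1.** *The set of nondegenerate match Hessians has the following form.*

*(a) For $SE(2)$, it consists of all positive definite $3\times3$ matrices.*

*(b) For $SE(3)$, write $X(x)=\omega\times x+v$. The set consists of the positive definite $6\times6$ matrices whose $(\omega,v)$-block has trace zero.*

*(c) For $SA(2)$, it consists of the restrictions to $sa(2)$ of the positive definite forms in $\mathcal T$.*

*(d) For $SE(n)$ with $n\ge4$, and for $SA(n)$ with $n\ge3$, it has no semidefinite description.*

*Proof.* In (a)–(c) the set is $\mathcal C^\circ$, by Theorem 3.5.

In dimension at most four, a nonnegative sectional curvature function is a sum of squares of linear forms in $a\wedge b$. This is the Finsler–Thorpe theorem, see [2, §1]. By duality, $\mathcal C$ consists of all positive semidefinite elements of $\mathcal B$ for $SE(2)$ and $SE(3)$. Condition (2.2) is empty for $n=2$ and is the trace condition for $n=3$. This proves (a) and (b).

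Every nonnegative biquadratic form in $2+3$ variables is a sum of squares of bilinear forms [4]. So for $n=2$, the cone $\mathrm{Sep}$ consists of all positive semidefinite elements of $\mathcal T$. Linear maps take relative interiors onto relative interiors, and Lemma 2.1 gives (c).

In (d), a semidefinite description would pass to the closure $\mathcal C$ and to $\mathcal C^*$. For $SE(n)$, this contradicts [2, Theorem A]: the curvature tensors with nonnegative sectional curvature have no such description in dimension at least five.

For $SA(n)$, Lemma 2.1 would give a description of $\mathrm{Sep}$, and hence of its section $T_{11,11}=1$. This section is the closed convex hull of the range of a monomial map. The monomials are those of degree at most two in $(\xi_2,\dots,\xi_n)$ and at most two in $(y_2,\dots,y_{n+1})$.

By [8, Theorem 3], such a hull has no semidefinite description if the set of monomials is closed under taking divisors and spans a nonnegative polynomial that is not a sum of squares. Choi [6] gave a nonnegative biquadratic form in $3+3$ variables that is not a sum of squares. It keeps these properties when we set $\xi_1=y_1=1$. Indeed, the polynomials in a sum-of-squares representation would be affine in each group of variables and could be homogenized. $\square$

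Part (b) shows that images realize the same nondegenerate matrices as the springs of [12, 15].

In (c), positive definiteness alone is not enough. Take

$$\Omega_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Omega_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Omega_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $E_{x,\xi}(\Omega_0)\le|x|^2|\xi|^2=E_{x,\xi}(\Omega_1)+E_{x,\xi}(\Omega_2)$. So no planar image is more sensitive to a rotation than to the two shears together.

Our last example rests on the octonionic Hopf fibration of $S^{15}$, one of the Clifford foliations of [20]. Up to a factor, the field $K$ below is the Jacobi operator of the Cayley plane minus that of the round sphere. The exceptional behavior of the Cayley plane with respect to sums of squares was observed in [3, Proposition 3.4]. We verify directly what we need.

**Proposition 5.2.** *For $n\ge16$ and both groups, there is an image whose match Hessian is positive definite but not in $\mathcal C^\circ$. It can be chosen in $C_c^\infty(\mathbb R^n)$, or as a Gaussian mixture.*

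*Proof.* Let $P_0,\dots,P_8$ be a Clifford system on $\mathbb R^{16}$. It generates the full real matrix algebra. For $y\in\mathbb R^{16}$, put $p_i=\langle P_iy,y\rangle$ and

$$K(y)=|y|^2I-yy^\top+\sum_i\big(p_iP_i-P_iyy^\top P_i\big)+\sum_{i<j}(P_iP_jy)(P_iP_jy)^\top .$$

Products of two or three distinct $P_i$ are skew. It follows that $K(y)y=0$ and

$$K(y)P_ly=\big(|y|^2P_ly-p_ly\big)+\Big(p_ly+\sum_{i\ne l}p_iP_iP_ly-|y|^2P_ly\Big)-\sum_{i\ne l}p_iP_iP_ly=0 .$$

The vectors $P_iy$ are orthogonal and have length $|y|$. Bessel's inequality gives $(\sum p_iP_i)^2=(\sum p_i^2)I\preceq|y|^4I$. So for $\xi$ orthogonal to $y$ and to all $P_iy$,

$$\xi^\top K(y)\xi\ \ge\ \xi^\top\Big(|y|^2I+\sum p_iP_i\Big)\xi\ \ge\ 0 .$$

Thus $K(y)$ is positive semidefinite. It is nonzero, since its trace is $42|y|^2$.

Write $x=(y,z)\in\mathbb R^{16}\times\mathbb R^{n-16}$ and extend $K$ by zero. The expression $\xi^\top K\xi$ is a quadratic form in $x\wedge\xi$. It is therefore a linear combination of terms $\langle\xi,\Omega x\rangle^2$ with $\Omega$ skew. Hence $K$ is a positive field for both groups.

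Let $q_a$ run through the quadratics

$$|x|^2,\qquad |x|^2+\tfrac12p_i\quad(0\le i\le8),\qquad|x-e_j|^2\quad(j>16).$$

Take either $f=\sum e^{-q_a}$ or $f=\sum\phi_a(q_a)$. In the second case, choose bump functions $\phi_a$ so that the summands are nonzero and have disjoint supports. In both cases $K\nabla f\equiv0$, so $H(f)\notin\mathcal C^\circ$.

Suppose $Xf\equiv0$. Then $Xq_a\equiv0$ for all $a$, by linear independence or by disjointness of the supports. The first quadratic shows that $v=0$ and $\Omega$ is skew. The last family shows that $\Omega\in so(16)$. The middle family shows that $\Omega$ commutes with every $P_i$, so it is scalar and hence zero. Thus $H(f)$ is positive definite. $\square$

## 6. Conclusions

Up to approximation, the cost functions of rigid registration are exactly the functions whose Hessians are algebraic curvature tensors. At an exact match, the nondegenerate Hessians form the open cone $\mathcal C^\circ$ for $n\le6$, and in every dimension for spline images. This set has a semidefinite description precisely for $SE(2)$, $SE(3)$ and $SA(2)$.

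We have not decided whether Theorem 3.5 holds for $7\le n\le15$. By Lemma 7.2, a counterexample would produce an inhomogeneous singular Riemannian foliation of a sphere of dimension below 15. We have also not classified the degenerate match Hessians, nor proved an analogue of Theorem 3.6 for $SA(n)$.

## 7. Appendix: Harmonic Relations and Foliations

We begin with the algebraic fact used in Theorem 3.6. Here $\pi_{ij}=\xi_i\partial_j-\xi_j\partial_i$.

**Lemma 7.1.** *For $n\ge3$ and $d\ge1$, the kernel of the multiplication map $\mathbb C[\xi]\otimes\mathcal H_d\to\mathbb C[\xi]$ is generated over $\mathbb C[\xi]$ by the elements (3.6).*

*Proof.* The ideal $\mathfrak a$ generated by $\mathcal H_d$ equals $\{p:\ p(\partial)|x|^{2d-2}=0\}$ [9, Theorem 3.28]. By Macaulay's theorem, $\mathbb C[\xi]/\mathfrak a$ is Artinian Gorenstein with socle degree $2d-2$.

We use the standard self-duality of its minimal graded free resolution $N_\bullet$. The generator degrees of $N_i$ and $N_{n-i}$ pair up with sum $2d-2+n$. By minimality, the generators of $N_i$ have degree at least $d+i-1$ for $i\ge1$. Taking $i=n-2$ shows that those of $N_2$ have degree at most $d+1$. So the kernel is generated by its part in $\mathbb C^n\otimes\mathcal H_d$.

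Under $O(n)$, this tensor product has three irreducible summands, two of which are $\mathcal H_{d+1}$ and $\mathcal H_{d-1}$. Multiplication is nonzero on both, because $\xi_1(\xi_1+i\xi_2)^d$ is neither harmonic nor divisible by $|\xi|^2$. The elements (3.6) lie in the kernel and span a nonzero invariant subspace. They therefore span the third summand, which is the whole kernel in this degree. $\square$

We turn to Theorem 3.5. A *singular Riemannian foliation* is a partition into connected immersed submanifolds, called leaves, with two properties:

- the tangent spaces of the leaves are spanned by smooth vector fields tangent to all leaves;
- a geodesic perpendicular to one leaf is perpendicular to every leaf it meets.

On a sphere the leaves are then complete, because the distance to a local leaf is constant along nearby curves in leaves.

Let $K$ be spherical. The polynomial vector fields $V_a(x)=K(x)a$, $a\in\mathbb R^n$, are tangent to $S^{n-1}$. Let $\mathcal L$ be the Lie algebra they generate. By the Nagano–Sussmann theorem [18, 22], the orbits of their flows are immersed submanifolds with tangent spaces $\{V(x):V\in\mathcal L\}$.

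**Lemma 7.2.** *These orbits form a singular Riemannian foliation of $S^{n-1}$.*

*Proof.* Identify the tangent and cotangent bundles of the sphere. The normal bundle $\Lambda$ of a small piece of an orbit is Lagrangian. The function $\kappa(x,\xi)=\langle\xi,K(x)\xi\rangle$ vanishes on it, since $K(x)\xi$ is tangent to the orbit.

The geodesic flow $\varphi_t$ is symplectic, and by (3.1) it preserves $\kappa$. So $\kappa$ vanishes on the Lagrangian submanifold $\varphi_t(\Lambda)$. Since $K$ is semidefinite, all functions $\langle\xi,V_a(x)\rangle$ vanish there too.

The functions vanishing on a Lagrangian submanifold are closed under Poisson brackets. The bracket of $\langle\xi,V\rangle$ and $\langle\xi,W\rangle$ is $\pm\langle\xi,[V,W]\rangle$. Hence $\langle\xi,V(x)\rangle=0$ on $\varphi_t(\Lambda)$ for every $V\in\mathcal L$. This is the required property of geodesics. $\square$

We use two known results on singular Riemannian foliations of round spheres.

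1. If all leaves have dimension at most three, they are the orbits of a connected Lie group of isometries [19, Main Theorem].
2. Leaves of codimension one are open parts of parallel isoparametric hypersurfaces, see [19, Proposition 2.3]. By results of Cartan and Münzner, every such family in $S^5$ consists of orbits of a group of isometries, see [5, Chapter 3].

**Lemma 7.3.** *Let $n\le6$, let $K\ne0$ be spherical, and let $f\in C^1(\mathbb R^n)$ satisfy $K\nabla f\equiv0$. Then (3.2) holds.*

*Proof.* Let $r\ge1$ be the largest leaf dimension in Lemma 7.2. Since $\mathcal L$ consists of polynomial fields, this dimension is attained on a dense open set $U\subset S^{n-1}$. We claim that some skew $\Omega\ne0$ has $\Omega x$ tangent to the leaves throughout $U$.

If $r=n-1$, any nonzero skew $\Omega$ works. If $r\le3$, the first result above applies. The only remaining case is $n=6$, $r=4$. There the second result gives such an $\Omega$ on a nonempty open subset of $U$. On that subset,

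$$\Omega x\wedge V^{(1)}(x)\wedge\dots\wedge V^{(4)}(x)=0\qquad\text{for all }V^{(j)}\in\mathcal L.$$

These identities extend analytically to the whole sphere, which proves the claim.

Finally, $K$ is homogeneous. So for every $s>0$, the function $x\mapsto f(sx)$ is annihilated by all $V_a$, and is therefore constant on the leaves. Hence $\langle\Omega x,\nabla f(sx)\rangle=0$ for $x\in U$. Continuity gives (3.2). $\square$
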